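\documentclass{article}
\usepackage[a4paper, margin=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\,\mathrm{d}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Bumps in RKHSs of translation-invariant kernels \\ from the maximal inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  \noindent We give a short proof of Karvonen's theorem on the existence of bump functions in the reproducing kernel Hilbert space of a translation-invariant kernel.
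  The Beurling--Malliavin theorem for Lipschitz weights, on which the original argument rests, is not assumed but proved along the way.
  The main tools are the Hardy--Littlewood maximal inequality in $\ell^2$ and Plancherel's identity.
\end{abstract}

\section{Introduction}

A bump function is a non-zero function with compact support.
If a \emph{reproducing kernel Hilbert space} (RKHS) has bump functions concentrated arbitrarily close to a point and non-zero there, then its elements cannot be recovered at that point from distant samples.
Karvonen~\cite{Karvonen} proved that the RKHS of a translation-invariant kernel on $\R^d$ has such functions whenever the spectral density of the kernel is bounded below by a multiple of $e^{-v(\lVert \xi \rVert)}$, where $v \geq 0$ is Lipschitz and
\begin{equation} \label{eq:log}
  \int_1^\infty \frac{v(x)}{x^2} \dif x < \infty .
\end{equation}
His proof quotes the radial Beurling--Malliavin theorem of Vasilyev~\cite{Vasilyev}, which has shorter proofs by Bergman~\cite{Bergman} and Wei~\cite{Wei}.
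These three authors in turn quote the univariate \emph{multiplier theorem} of Beurling and Malliavin~\cite{BM}, and that is where the difficulty lies.

The multiplier theorem has many proofs, surveyed in~\cite{BelovHavin,MNH}.
The original one is based on an energy integral.
Koosis~\cite{Koosis1994} constructs a superharmonic majorant, while Makarov and Poltoratski~\cite{MP}, following de Branges, solve an extremal problem in the Dirichlet space.
The most elementary proof we know of, and the one closest to ours, is the ``seventh proof'' of Mashreghi, Nazarov and Havin~\cite{MNH}.
Its first half is Nazarov's lemma, which majorises the weight by one whose Hilbert transform has a small Lipschitz constant.
This takes a selection of dyadic intervals, their regularisation by infinite tails of smaller intervals, estimates for a singular integral, and a gluing of local majorants.
Its second half is a criterion of Havin and Mashreghi~\cite{HM}, which uses outer functions to pass from the new weight to a band-limited function.

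This article proves Karvonen's theorem, multiplier theorem included, without Hilbert transforms, outer functions, potential theory or a selection of intervals.
There are three steps.
\begin{enumerate}
  \item By~\eqref{eq:log} the sequence $\sqrt{v(n)}/n$ is in $\ell^2$.
  Iterating the maximal operator gives a regular majorant $w \in \ell^2$.
  We define points $z_n$ in the upper half-plane by
  \begin{equation} \label{eq:zn}
    \frac{1}{z_n} = \frac{1}{n} - \ii w_n^2 .
  \end{equation}
  \item The regularity of $w$ makes the sum of the Poisson kernels at these points bounded.
  Plancherel's identity then yields a band-limited function that vanishes at them.
  \item We move each zero $z_n$ to $n$.
  For real $x$ this replaces the factor $1 - x/z_n$ by its real part, so the modulus never increases.
  For large $x$, at least $3v(x)$ of the moves divide it by $\sqrt{2}$ or more.
\end{enumerate}

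We have not found this argument in the literature, but its ingredients have a history.
Regularising the weight first is also Nazarov's plan, and the maximal operator does the job of his tails.
The iteration is Rubio de Francia's construction of $A_1$ weights~\cite{RdF}.
Inequality~\eqref{eq:bernstein} is a simple relative of Dyakonov's Bernstein inequality for inner functions with bounded derivative~\cite{Dyakonov}, and deducing incompleteness from such an inequality is familiar from the theory of M\"untz polynomials~\cite[Chapter~4]{BE}.
Statements like Proposition~\ref{prop:zeros} belong to the theory developed in~\cite{HM,MP}.
Encoding a Lipschitz weight in complex zeros and replacing a zero $z$ by $1/\re(1/z)$ are both classical devices~\cite{Koosis1992}.
The passage from $\R$ to $\R^d$ is Bergman's~\cite{Bergman}.
We symmetrise by a product as in~\cite{Wei} and divide out a zero at the origin as in~\cite{Karvonen,Vasilyev}.
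What we add is the observation that an $A_1$ majorant of the \emph{square root} of the weight supplies suitable zeros (Propositions~\ref{prop:majorant} and~\ref{prop:poisson}), and the short route from these zeros to a multiplier.

\section{Results}

Consider a kernel $K(x, y) = \Phi(x - y)$, where $\Phi \in C(\R^d) \cap L^1(\R^d)$ is real-valued and positive-definite.
Its spectral density
\begin{equation*}
  \F\Phi(\xi) = \frac{1}{(2\pi)^{d/2}} \int_{\R^d} \Phi(x) e^{-\ii x \cdot \xi} \dif x
\end{equation*}
is non-negative and integrable, and its RKHS $H(\R^d)$ consists of the real-valued $f \in C(\R^d) \cap L^2(\R^d)$ for which
\begin{equation} \label{eq:rkhs}
  \int_{\R^d} \frac{\lvert \F f(\xi) \rvert^2}{\F\Phi(\xi)} \dif \xi < \infty ;
\end{equation}
see~\cite[Corollary~6.12 and Theorem~10.12]{Wendland}.
We write $B(x, \varepsilon) = \{ y : \lVert y - x \rVert \leq \varepsilon \}$.
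The main theorem of~\cite{Karvonen} reads as follows.

\begin{theorem}[Beurling--Malliavin for kernels] \label{thm:main}
  Let $d \geq 1$, $c > 0$, and let $\omega \colon \R^d \to [0, \infty)$ be radial and Lipschitz.
  Assume that
  \begin{equation} \label{eq:assumptions}
    e^{-\omega} \leq c \, \F\Phi \ \text{ on } \R^d
    \qquad \text{and} \qquad
    \int_{\R^d} \frac{\omega(\xi)}{(1 + \lVert \xi \rVert^2)^{(d+1)/2}} \dif \xi < \infty .
  \end{equation}
  Then, for any $x \in \R^d$ and $\varepsilon > 0$, some $\psi \in H(\R^d)$ satisfies
  \begin{equation*}
    \supp(\psi) \subseteq B(x, \varepsilon), \qquad \psi(x) = 1, \qquad \int_{\R^d} \psi(y) \dif y \neq 0 .
  \end{equation*}
\end{theorem}
\begin{proof}
  Given in Section~\ref{sec:proofs}.
\end{proof}

Most of the work goes into the following form of the multiplier theorem~\cite{BM}.

\begin{theorem}[Beurling--Malliavin on a half-line] \label{thm:multiplier}
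  Let $v \colon [0, \infty) \to [0, \infty)$ be a Lipschitz function satisfying~\eqref{eq:log}, and let $\tau > 0$.
  There is an entire function $U$ such that $U(0) \neq 0$,
  \begin{equation*}
    \lvert U(z) \rvert \leq e^{\tau \lvert \im z \rvert} \ \text{ for } z \in \C,
    \qquad \text{and} \qquad
    \lvert U(x) \rvert \leq e^{-v(x)} \ \text{ for } x \geq 0 .
  \end{equation*}
\end{theorem}
\begin{proof}
  Given in Section~\ref{sec:proofs}.
\end{proof}

\section{Examples}

The examples show what the construction does for particular kernels.
They are not used in the proofs.

\subsection{Mat\'ern and Gevrey kernels}

These kernels have spectral densities proportional to a negative power of $\alpha + \lVert \xi \rVert^2$ and to $\exp(-\alpha \lVert \xi \rVert^\gamma)$ with $0 < \gamma < 1$, respectively.
In both cases we may take $v(x)$ to be a multiple of $(1 + x)^\beta$ for some $\beta \in [1/2, 1)$.
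No iteration is needed, since a large multiple of $n^{\beta/2 - 1}$ can serve as $w_n$.
Then $\re z_n \sim n$, and $\im z_n$ is of order $n^\beta$.
The zeros therefore start roughly on the graph of a multiple of $v$ and are lowered to the integers.

\subsection{An oscillating spectral density}

Let $d = 1$ and $\F\Phi(\xi) = e^{-v(\lvert \xi \rvert)}$, where
\begin{equation*}
  v(x) = 2 \log(1 + x) + \sum_{k=4}^\infty \max \bigl\{ 0, \, 2^k/k - \lvert x - 2^k \rvert \bigr\} .
\end{equation*}
The teeth are disjoint and the $k$th one contributes $O(k^{-2})$ to~\eqref{eq:log}, so Theorem~\ref{thm:main} applies.
For a non-decreasing majorant of $v$, the integral in~\eqref{eq:log} is at least $\sum_{k \geq 4} 1/(2k) = \infty$.
Thus the weight cannot be regularised by making it monotone.
The maximal operator enlarges it just enough to keep the integral finite.

\section{Proofs} \label{sec:proofs}

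We use Plancherel's identity and the maximum principle for a half-plane: a bounded analytic function that is continuous up to the boundary line is bounded by its supremum on that line.
We also use the following two textbook theorems, for which see~\cite[Chapter~I, Theorem~1]{Stein}, applied to step functions, and~\cite[Theorem~7.3.1]{Hormander}.
A \emph{block} is a finite set $I$ of consecutive elements of $\N = \{1, 2, \ldots\}$, and $\lvert I \rvert$ is its cardinality.

\begin{theorem}[Hardy--Littlewood] \label{thm:HL}
  Let $(Ma)_m = \sup_{I \ni m} \lvert I \rvert^{-1} \sum_{n \in I} \lvert a_n \rvert$, where the supremum is over blocks.
  There is an absolute constant $\kappa \geq 2$ such that $\lVert Ma \rVert_{\ell^2} \leq \kappa \lVert a \rVert_{\ell^2}$ for all $a \in \ell^2(\N)$.
\end{theorem}

\begin{theorem}[Paley--Wiener--Schwartz] \label{thm:PW}
  If $G$ is entire on $\C^d$ and $\lvert G(\xi + \ii \eta) \rvert \leq e^{\varepsilon \lVert \eta \rVert}$ for all $\xi, \eta \in \R^d$, then $G|_{\R^d}$ is the Fourier transform of a distribution supported in $B(0, \varepsilon)$.
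\end{theorem}

We begin with the sequence $w$.
This is the only place where the Lipschitz condition is used.

\begin{proposition} \label{prop:majorant}
  Let $L \geq 1$ and let $v \colon [0, \infty) \to [2L, \infty)$ be an $L$-Lipschitz function satisfying~\eqref{eq:log}.
  There is a positive sequence $w \in \ell^2(\N)$ such that
  \begin{align}
    \sum_{n \in I} w_n &\leq 2\kappa \lvert I \rvert \, w_m && \text{for every block $I$ and every $m \in I$}, \label{eq:A1} \\
    x w_n &\geq 2 \sqrt{v(x)} && \text{whenever $1 \leq x \leq n \leq x + 4v(x)$}. \label{eq:large}
  \end{align}
  In particular, $n w_n \geq 2$ for all $n$.
\end{proposition}
\begin{proof}
  Put $a_n = \sqrt{v(n)}/n$.
  Since $a_n^2 \leq 4(v(x) + L)/x^2$ for $x \in [n, n+1]$, we have $a \in \ell^2$.
  By Theorem~\ref{thm:HL}, the series
  \begin{equation*}
    w = \sum_{k=0}^\infty \frac{M^k a}{(2\kappa)^k}
  \end{equation*}
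  converges in $\ell^2$.
  Clearly $w \geq a$, and the subadditivity of $M$ gives $Mw \leq 2\kappa w$, which is~\eqref{eq:A1}.

  Let $x \geq 1$ and $I = \N \cap [x, x + 4v(x)]$.
  Then $\lvert I \rvert \leq 5v(x)$, and every element of $I$ is at most $Cx$, where $C = 1 + 4v(0) + 4L$.
  On the interval $[x, x + v(x)/(2L)]$ we have $v \geq v(x)/2$.
  This interval has length at least one, so it contains at least $v(x)/(4L)$ integers, all of them in $I$.
  Hence, for $m \in I$,
  \begin{equation*}
    2\kappa w_m \geq \frac{1}{\lvert I \rvert} \sum_{n \in I} a_n \geq \frac{1}{20L} \cdot \frac{\sqrt{v(x)/2}}{Cx} .
  \end{equation*}
  Multiplying $w$ by a large constant now gives~\eqref{eq:large} and does not affect~\eqref{eq:A1}.
  For the last claim, take $x = n$.
\end{proof}

The points $z_n$ defined by~\eqref{eq:zn} are distinct, lie in the open upper half-plane, and tend to infinity.
It is essential that the constant in the next proposition does not depend on $v$.

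\begin{proposition} \label{prop:poisson}
  Let $w$ be as in Proposition~\ref{prop:majorant} and choose $N \in \N$ with $\sum_{n \geq N} w_n^2 \leq 1$.
  Then, with $A = 8 + 124\kappa$,
  \begin{equation} \label{eq:poisson}
    \sum_{n \geq N} \frac{2 \im z_n}{\lvert x - z_n \rvert^2} \leq A \qquad \text{for all } x \in \R .
  \end{equation}
\end{proposition}
\begin{proof}
  Fix $x$.
  By~\eqref{eq:zn},
  \begin{equation*}
    P_n := \frac{\im z_n}{\lvert x - z_n \rvert^2} = \frac{w_n^2}{\lvert 1 - x/z_n \rvert^2}
    \qquad \text{and} \qquad
    1 - \frac{x}{z_n} = 1 - \frac{x}{n} + \ii x w_n^2 .
  \end{equation*}
  The indices $n \geq N$ with $\lvert 1 - x/z_n \rvert \geq 1/2$ contribute at most $4$ to $\sum_{n \geq N} P_n$.
  Let $J$ be the set of remaining indices, which we may assume to be non-empty.
  For $n \in J$ we have $x/n > 1/2$, so $x > 0$ and $J$ is finite.
  Put $r_n = x \lvert 1 - x/z_n \rvert$.
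  Taking real and imaginary parts and using $n w_n \geq 2$, we get, for $n \in J$,
  \begin{equation*}
    \lvert n - x \rvert \leq 2 r_n, \qquad
    1 \leq x w_n \leq \sqrt{r_n}, \qquad
    P_n = \frac{(x w_n)^2}{r_n^2} \leq \frac{x w_n}{r_n^{3/2}} .
  \end{equation*}
  Let $m \in J$ minimise $r_n$, and let $R = 2^k r_m \geq 1$ for an integer $k \geq 0$.
  Every $n \in J$ with $r_n < 2R$, including $m$, lies in the block $I = \N \cap [x - 4R, x + 4R]$.
  Since $\lvert I \rvert \leq 9R$, inequality~\eqref{eq:A1} gives
  \begin{equation*}
    \sum_{\substack{n \in J \\ R \leq r_n < 2R}} P_n
    \leq \frac{x}{R^{3/2}} \sum_{n \in I} w_n
    \leq \frac{18\kappa \, x w_m}{\sqrt{R}}
    \leq 18\kappa \, 2^{-k/2} .
  \end{equation*}
  Summing over $k$ yields $\sum_{n \in J} P_n \leq 62\kappa$, and~\eqref{eq:poisson} follows.
\end{proof}

Next we find a band-limited function that vanishes at these points.

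\begin{proposition} \label{prop:zeros}
  Let $(z_n)_{n \geq N}$ be distinct points of the open upper half-plane that satisfy~\eqref{eq:poisson}.
  There is an entire function $S$ such that $S(0) \neq 0$, $S(z_n) = 0$ for all $n \geq N$, and $\lvert S(z) \rvert \leq e^{2A \lvert \im z \rvert}$ for all $z \in \C$.
\end{proposition}
\begin{proof}
  Let $p(t) = \sum c_n e^{\ii z_n t}$ be a finite sum.
  With $n$ ranging over the same finite set, define
  \begin{equation*}
    f(x) = \int_0^\infty p(t) e^{-\ii x t} \dif t = \sum \frac{c_n}{\ii (x - z_n)}
    \qquad \text{and} \qquad
    \Theta(x) = \prod \frac{x - z_n}{x - \bar{z}_n} .
  \end{equation*}
  On $\R$ we have $\lvert \Theta \rvert = 1$ and $\Theta' = \ii \sigma \Theta$, where $\sigma(x) = \sum 2 \im z_n / \lvert x - z_n \rvert^2 \leq A$.
  The rational function $g = \Theta f$ vanishes at infinity, and its poles are simple and lie among the $\bar{z}_n$.
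  By partial fractions, $g(x) = \int_{-\infty}^0 q(t) e^{-\ii x t} \dif t$ for a linear combination $q$ of the functions $e^{\ii \bar{z}_n t}$.
  Both $p$ and $q$ decay exponentially on their half-lines.
  Integrate the identity $\ii f' \bar{f} = \ii g' \bar{g} + \sigma \lvert f \rvert^2$ over $\R$ and apply Plancherel's identity to obtain
  \begin{equation} \label{eq:bernstein}
    \int_0^\infty t \lvert p \rvert^2 \dif t
    = \int_{-\infty}^0 t \lvert q \rvert^2 \dif t + \frac{1}{2\pi} \int_\R \sigma \lvert f \rvert^2 \dif x
    \leq A \int_0^\infty \lvert p \rvert^2 \dif t .
  \end{equation}
  Because $t - A$ is positive for $t > 2A$, it follows that
  \begin{equation*}
    \int_0^{2A} (t - A) \lvert p(t) \rvert^2 \dif t \leq 0 .
  \end{equation*}
  This inequality is preserved under limits in $L^2(0, 2A)$ and fails for the indicator function of $(A, 2A)$.
  Hence the sums $p$ are not dense in $L^2(0, 2A)$, and some non-zero $h \in L^2(0, 2A)$ is orthogonal to all of them.
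  The entire function
  \begin{equation*}
    z \mapsto \int_0^{2A} \overline{h(t)} \, e^{\ii z t} \dif t
  \end{equation*}
  is not identically zero, vanishes at every $z_n$, and is $O(e^{2A \lvert \im z \rvert})$.
  These properties survive division by $z^k$, where $k \geq 0$ is its order of vanishing at the origin.
  A small multiple of the quotient is the required $S$.
\end{proof}

It remains to move the zeros to the real line.

\begin{proof}[Proof of Theorem~\ref{thm:multiplier}]
  It suffices to treat $\tau = 2A$, where $A$ is the absolute constant in Proposition~\ref{prop:poisson}.
  Indeed, for general $\tau$ put $\lambda = 2A/\tau$.
  The weight $v(\lambda x)$ also satisfies the hypotheses, and if $U(z)$ works for this weight and $2A$, then $U(z/\lambda)$ works for $v$ and $\tau$.
  Adding a positive constant to $v$ only strengthens the claim, so we may also assume that $v \geq 2L$, where $L \geq 1$ is a Lipschitz constant of $v$.

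  Take $w$, $N$ and $S$ from the three propositions and set
  \begin{equation*}
    U(z) = S(z) \prod_{n \geq N} \rho_n(z),
    \qquad
    \rho_n(z) = \frac{1 - z/n}{1 - z/z_n} = 1 - \frac{\ii z w_n^2}{1 - z/z_n} .
  \end{equation*}
  The partial products $U_l = S \rho_N \cdots \rho_l$ are entire because $S$ vanishes at the distinct points $z_n$.
  On any compact set, $\rho_n = 1 + O(w_n^2)$ as $n \to \infty$.
  Hence $U_l \to U$ locally uniformly, $U$ is entire, and $U(0) = S(0) \neq 0$.
  For real $x$,
  \begin{equation} \label{eq:factor}
    \lvert \rho_n(x) \rvert^2 = \frac{(n - x)^2}{(n - x)^2 + (n x w_n^2)^2} \leq 1 ,
  \end{equation}
  so $\lvert U_l \rvert \leq 1$ on $\R$.
  Each $\rho_n$ is bounded near infinity, so $U_l(z) e^{2 \ii A z}$ is bounded in the upper half-plane and $U_l(z) e^{-2 \ii A z}$ in the lower one.
  The maximum principle gives $\lvert U_l(z) \rvert \leq e^{2A \lvert \im z \rvert}$, and this bound passes to $U$.

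  Now let $x \geq N$.
  The interval $[x, x + 4v(x)]$ contains at least $3v(x)$ integers $n$.
  By~\eqref{eq:large}, each of them satisfies
  \begin{equation*}
    n x w_n^2 \geq (x w_n)^2 \geq 4v(x) \geq n - x \geq 0 ,
  \end{equation*}
  and so $\lvert \rho_n(x) \rvert^2 \leq 1/2$ by~\eqref{eq:factor}.
  Therefore $\lvert U(x) \rvert \leq 2^{-3v(x)/2} \leq e^{-v(x)}$.
  Multiplying $U$ by $\exp(-\max_{[0, N]} v)$ makes this bound valid on $[0, N]$ as well.
\end{proof}

Finally, we lift the multiplier to $\R^d$ as in~\cite{Bergman}.
Making it non-negative first takes care of both normalisations of the bump function.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Write $\omega(\xi) = v(\lVert \xi \rVert)$.
  Then $v$ is Lipschitz, and~\eqref{eq:log} follows from~\eqref{eq:assumptions} in polar coordinates.
  Take $U$ from Theorem~\ref{thm:multiplier} with $\tau = \varepsilon/4$ and put
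  \begin{equation*}
    E(z) = U(z) \, U(-z) \, \overline{U(\bar{z})} \; \overline{U(-\bar{z})} .
  \end{equation*}
  This even entire function satisfies $E(0) > 0$, $\lvert E(z) \rvert \leq e^{\varepsilon \lvert \im z \rvert}$, and $0 \leq E(r) \leq e^{-v(r)}$ for $r \geq 0$.
  As $E(s)$ is a power series in $s^2$, setting $G(\zeta) = E(s)$ with $s^2 = \zeta_1^2 + \cdots + \zeta_d^2$ defines an entire function on $\C^d$.
  For $\zeta = \xi + \ii \eta$,
  \begin{equation*}
    2 (\im s)^2 = \lvert s^2 \rvert - \re (s^2)
    \leq \bigl( \lVert \xi \rVert^2 + \lVert \eta \rVert^2 \bigr) - \bigl( \lVert \xi \rVert^2 - \lVert \eta \rVert^2 \bigr)
    = 2 \lVert \eta \rVert^2 ,
  \end{equation*}
  whence $\lvert G(\xi + \ii \eta) \rvert \leq e^{\varepsilon \lVert \eta \rVert}$.

  On $\R^d$ the function $G$ is even and $0 \leq G \leq e^{-\omega} \leq \min\{1, c \, \F\Phi\}$, so $G \in L^1(\R^d) \cap L^2(\R^d)$.
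  Thus $\psi_0 = \F^{-1} G$ is real-valued, continuous and square-integrable.
  By Theorem~\ref{thm:PW} it is supported in $B(0, \varepsilon)$.
  Moreover,
  \begin{equation*}
    \psi_0(0) = \frac{1}{(2\pi)^{d/2}} \int_{\R^d} G(\xi) \dif \xi > 0
    \qquad \text{and} \qquad
    \int_{\R^d} \psi_0(y) \dif y = (2\pi)^{d/2} G(0) > 0 .
  \end{equation*}
  Hence $\psi = \psi_0(\cdot - x)/\psi_0(0)$ has the three required properties.
  It belongs to $H(\R^d)$ by~\eqref{eq:rkhs}, since
  \begin{equation*}
    \psi_0(0)^2 \int_{\R^d} \frac{\lvert \F\psi(\xi) \rvert^2}{\F\Phi(\xi)} \dif \xi
    = \int_{\R^d} \frac{G(\xi)^2}{\F\Phi(\xi)} \dif \xi
    \leq c^2 \int_{\R^d} \F\Phi(\xi) \dif \xi < \infty . \qedhere
  \end{equation*}
\end{proof}

\end{document}
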